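# The Exact Parallel Complexity of Multilevel Monte Carlo for Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo (MLMC) estimates the gradient of an objective defined by a stochastic differential equation (SDE) to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations of the coefficients, but about $\varepsilon^{-1}$ of them are made one after another. We determine how many sequential rounds of evaluations are really needed. For smooth SDEs of arbitrary dimension with an $L$-Lipschitz diffusion coefficient, the answer is
$$(1+o(1))\,eL\sqrt{2\log(1/\varepsilon)} .$$
A Picard–Newton version of MLMC attains this number with $O(\varepsilon^{-2})$ evaluations. No randomized algorithm with polynomially many evaluations can improve even the leading constant. The expensive rounds can moreover be performed at an outdated parameter. Consequently, stochastic gradient descent (SGD) needs only $1+o(1)$ rounds per step, and minimizing a strongly convex objective takes asymptotically as many rounds as computing one gradient.

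## 1 Introduction

This paper concerns the training of neural SDEs on massively parallel computers. Independent sample paths can be simulated simultaneously on such machines. What remains is the chain of network evaluations along each path, in which every evaluation waits for the previous one.

MLMC [10] reduces the number of evaluations, and its benefit for SGD is well understood [12]. Ishikawa [13] observed that it does nothing to shorten the chain, because the finest level still has to be simulated. The delayed MLMC method of [13] recomputes fine levels only occasionally, which lowers the average parallel cost of an SGD step. It takes as given, however, that the parallel cost of level $\ell$ is exponential in $\ell$. A single accurate gradient, and hence any training run, still takes about $\varepsilon^{-1}$ rounds. This leaves open how much of the sequential cost belongs to the problem and how much to the solver.

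We show that the intrinsic cost is asymptotically $eL\sqrt{2\log(1/\varepsilon)}$ rounds. The formula comes from a rare event. With probability about $\varepsilon$, the Brownian motion moves at the nearly constant speed $\lambda=\sqrt{2\log(1/\varepsilon)}$, and an $\varepsilon$-accurate answer must account for this event. On it, the SDE resembles an ordinary differential equation with Lipschitz constant $L\lambda$. A signal passed along $k$ coordinates of such an equation arrives with amplitude $(L\lambda)^k/k!$, which stays large until $k\approx eL\lambda$. Our lower bound forces an algorithm to discover these coordinates one round at a time. Our upper bound shows that this is the only obstruction.

The closest earlier work is on parallel-in-time simulation.

- **Picard iteration** underlies the parallel samplers with logarithmic or polylogarithmic round complexity [2, 8, 19]. On a fixed time interval it needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds, and this order is attained already for $\dot S=1+S$.
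- **Newton's method** for SDEs is due to Kawabata and Yamada [14], and Amano [1] proved a second-order estimate in probability for scalar equations. Newton steps computed by parallel scans appear in [17]. Gonzalez et al. [11] prove $O(\log^2 n)$ parallel time for $n$ steps of a stable system, and local quadratic convergence. They assume uniform bounds on products of Jacobians, which multiplicative noise does not provide.
- **Warm starts** of Newton's method from the trajectory of an earlier training step were used for neural ODEs by Massaroli et al. [18].
- **Lower bounds** on rounds were recently proved for sampling from a target distribution [9, 15], which is a different task.

To our knowledge, neither the order $\sqrt{\log(1/\varepsilon)}$ nor a matching lower bound was known for SDE expectations. Our lower bound borrows two devices: the randomly rotated chains of Carmon et al. [7], and the sinusoidal profile that Brunet and Derrida [6] used for fronts with a cutoff.

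## 2 Background on Multilevel Monte Carlo and Parallel Complexity

For a parameter $x\in\mathbb R^m$, let $S=S(x)$ be the $\mathbb R^d$-valued solution of
$$\mathrm dS_t=\mu(x,S_t)\,\mathrm dt+\sigma(x,S_t)\,\mathrm dB_t,\qquad S_0=0,\quad t\in[0,1],$$
where $B$ is a Brownian motion of any finite dimension. The objective is
$$F(x)=\mathbb E\,g(x,S_1).$$
We write $f=(\mu,\sigma)$ and $\xi_t=(t,B_t)$, so that $\mathrm dS=f(x,S)\,\mathrm d\xi$. Vectors carry the Euclidean norm, values of $f$ and $\sigma$ the Frobenius norm, and derivatives the induced operator norms. The symbol $D$ is the derivative in $(x,s)$, and $D_s$ is the derivative in the state $s$.

**Assumption 1 (Smoothness).** The functions $f$ and $g$ are $C^3$. For some $K\ge1$, we have $|f(x,0)|\le K$ and $|D^jf|,|D^jg|\le K$ for $j=1,2,3$.

**Assumption 2 (Sensitivity of the Noise).** For some $L>0$, we have $|\sigma(x,s)-\sigma(x,s')|\le L|s-s'|$.

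An *evaluation* at $(x,s)$ returns $f$, $g$ and their first two derivatives there. A *round* is a batch of evaluations whose locations depend only on earlier rounds and on random numbers.

We also report arithmetic work and parallel time on a parallel random-access machine. An evaluation, a Gaussian vector, and a matrix or tensor operation in the dimensions of the problem each count as one unit. Counting scalar operations would add a polynomial factor in these dimensions to the work and a polylogarithmic factor to the time. We abbreviate
$$\Lambda=\log(1/\varepsilon),\qquad R(\varepsilon)=eL\sqrt{2\Lambda}.$$

MLMC starts from approximations $G_\ell$ of the pathwise gradient with $2^\ell$ time steps. It estimates each term of
$$\mathbb EG_{\ell_{\max}}=\sum_{\ell=0}^{\ell_{\max}}\mathbb E[G_\ell-G_{\ell-1}],\qquad G_{-1}=0,$$
using the same Brownian path for both members of a difference. For a scheme of strong order one, the variances are $O(4^{-\ell})$, and $O(\varepsilon^{-2})$ evaluations give accuracy $\varepsilon$. With time stepping, the number of rounds is $2^{\ell_{\max}}\approx\varepsilon^{-1}$.

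## 3 Picard–Newton Multilevel Monte Carlo Method for SGD

All grid sizes below are powers of two. A *path on grid $n$* is an adapted process on $[0,1]$ that is constant on each interval $[i/n,(i+1)/n)$. Put
$$\mathcal I^n[h]_t=\int_0^{\lfloor nt\rfloor/n}h_u\,\mathrm d\xi_u ,$$
and let $\mathcal I^\infty$ be the integral up to $t$. The Euler scheme $S^n=S^n(x)$ solves $S^n=\mathcal I^n[f(x,S^n)]$.

Given a path $Y$ on a grid $n'\le n$, we define two updates on grid $n$:
$$\begin{aligned}
\text{Picard step:}\quad&Y'=\mathcal I^n[f(x,Y)],\\
\text{Newton step:}\quad&Y'=\mathcal I^n[f(x,Y)+D_sf(x,Y)(Y'-Y)].
\end{aligned}$$
Each uses one round of $n'$ evaluations. The rest is an affine recursion, which a prefix scan [4] solves with work $O(n)$ in time $O(\log 2n)$.

With constants $A,A'$ that depend only on $K,L$ and are fixed in Appendix B, let
$$r_0=e^{-A\sqrt\Lambda},\qquad q=\frac{\sqrt{2\Lambda}}{eL}+A',\qquad k=\big\lceil e^2(K+L\sqrt q)^2\big\rceil,\qquad J=\lfloor\log_2q\rfloor-1 .$$
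Then $k=R(\varepsilon)+O(\Lambda^{1/4})$.

The three stages of the algorithm may be run at different parameters $x^{\rm w}$, $x^{\rm r}$ and $x$, provided that
$$|x^{\rm w}-x^{\rm r}|\le r_0,\qquad |x^{\rm r}-x|\le\sqrt\varepsilon. \tag{1}$$

**Algorithm 1 (One sample $G_\ell$ at level $\ell$).** Let $n=2^\ell$. Let $n(r)$ be the smaller of $n$ and the least power of two that is at least $r^{-2}$.

1. *Warm-up, at $x^{\rm w}$.* If $n\le k$, compute $Y=S^n$ by time stepping. Otherwise start from $Y=0$ and apply $k$ Picard steps, then $J$ Newton steps, all on grid $n(r_0)$.
2. *Refinement, at $x^{\rm r}$.* Set $r=r_0$. While $r>n^{-1/2}$, replace $r$ by $r^{3/2}$ and apply one Newton step on grid $n(r)$.
3. *Readout, at $x$.* Let $Z$ be the Newton step from $Y$ on grid $n^2$, and let $H_t$ be the projection of $Z_t-Y_t$ onto the unit ball. For $\varphi\in\{f,g\}$, put
$$\hat D\varphi_t=D\varphi(x,Y_t)+D^2\varphi(x,Y_t)(0,H_t).$$
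For each coordinate vector $v\in\mathbb R^m$, solve $\hat V=\mathcal I^{n^2}[\hat Df\,(v,\hat V)]$ and set $\langle G_\ell,v\rangle=\hat Dg_1(v,\hat V_1)$.

The readout evaluates only at the $n+1$ points $(x,Y_{i/n})$, so it takes one round.

To combine the levels, let $\ell_{\max}=\lceil\log_2(1/\varepsilon)\rceil$, $\ell_0=\lfloor\log_2k\rfloor$, and
$$w_\ell=\min\{(\ell+1)^2,\ (|\ell-\ell_0|+1)^2,\ \ell_{\max}+1\},\qquad N_\ell=\lceil\varepsilon^{-2}4^{-\ell}w_\ell\rceil .$$
Let $\operatorname{clip}_\ell$ truncate each coordinate to $[-2^{-\ell}/r_0,\,2^{-\ell}/r_0]$. The estimator is
$$\hat G=\sum_{\ell=0}^{\ell_{\max}}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\operatorname{clip}_\ell\big(G_\ell(B^{\ell,i})-G_{\ell-1}(B^{\ell,i})\big), \tag{2}$$
where the $B^{\ell,i}$ are independent Brownian motions, all processed in parallel.

The idea of delay from [13] enters through (1). Here the outdated objects are trajectories, while the gradient is always computed at the current parameter.

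## 4 Theoretical Guarantee

All statements are for sufficiently small $\varepsilon$ and are proved in Appendix B.

**Theorem 1 (Gradient Estimation).** Under Assumptions 1 and 2, one can estimate $\nabla F(x)$ with mean squared error at most $\varepsilon^2$ in every coordinate using
$$R(\varepsilon)+O(\Lambda^{1/4})\ \text{ rounds}\qquad\text{and}\qquad O(\varepsilon^{-2})\ \text{ evaluations}.$$
The arithmetic work is $O(\varepsilon^{-2}\Lambda^2)$ and the parallel time is $O(\Lambda)$. The constants depend only on $K$ and $L$.

**Theorem 2 (Training).** Suppose that Assumptions 1 and 2 hold.

**(a) Non-convex objectives.** Let $F_{\inf}=\inf F>-\infty$. Then $T$ steps of the normalized SGD $x_{t+1}=x_t-\varepsilon\hat G_t/|\hat G_t|$ can be performed with $O(T\varepsilon^{-2})$ evaluations in
$$T+O\big((1+T\sqrt\varepsilon)\sqrt\Lambda\big)$$
rounds, and
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(x_t)|\le\frac{F(x_0)-F_{\inf}}{\varepsilon T}+O(\sqrt m\,\varepsilon).$$
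For $T\ge1/\varepsilon$, this is $1+o(1)$ rounds per step.

**(b) Strongly convex objectives.** Let $\nabla^2F\succeq\nu I$ on $\{|x|\le2\}$ with $\nu>0$, and let $\nabla F(x^*)=0$ for some $|x^*|\le1$. One can find $\hat x$ with $\mathbb P(|\hat x-x^*|\le\varepsilon)\ge0.9$ using, in total, $R(\varepsilon)+O(\Lambda^{1/4})$ rounds, $O(\varepsilon^{-2})$ evaluations and parallel time $O(\Lambda)$. Here the constants also depend on $m$ and $\nu$.

**Theorem 3 (Lower Bound).** There is an absolute constant $K_0$, and for each $L>0$ a constant $C$, with the following property. Let $K\ge K_0(1+L)$, $Q\ge1$ and $d\ge C\Lambda^2\log(Q\Lambda)$. Consider a randomized algorithm that makes at most $Q$ evaluations in at most
$$\Big(1-\frac{C}{\log^2\Lambda}\Big)R(\varepsilon)$$
rounds. Then there is an instance on which its output is within $2\varepsilon$ of $F'(0)$ with probability at most $0.51$. The same is true with $x^*$ in place of $F'(0)$.

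The instance has $m=1$, $\mu=0$, a single Brownian motion and $C^\infty$ coefficients. It satisfies the hypotheses of Theorem 2(b) with $\nu=1$. The conclusion holds even if evaluations return derivatives of all orders.

An estimator with mean squared error $\varepsilon^2$ is within $2\varepsilon$ of its target with probability at least $3/4$. The bounds therefore match. **With polynomially many evaluations, the optimal number of rounds is $(1+o(1))R(\varepsilon)$, both for one gradient and for strongly convex minimization.** Dimension $d=O(\Lambda^3)$ already exhibits the worst case.

| Method | Rounds for one gradient | Average rounds per SGD step |
|---|---|---|
| Naive Monte Carlo or MLMC | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ |
| Delayed MLMC [13] | $O(\varepsilon^{-1})$ | $O\big(\sum_{\ell\le\ell_{\max}}2^{(1-\varsigma)\ell}\big)$ |
| Picard iteration | $O(\Lambda/\log\Lambda)$ | $O(\Lambda/\log\Lambda)$ |
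| Picard–Newton MLMC | $(1+o(1))\,eL\sqrt{2\Lambda}$ | $1+o(1)$ |
| Lower bound | $(1-o(1))\,eL\sqrt{2\Lambda}$ | |

*Table 1.* Rounds at gradient accuracy $\varepsilon$. The first two rows assume weak order one. The second also assumes that the smoothness constants of the level differences decay like $2^{-\varsigma\ell}$. The experiment in [13] finds $\varsigma\approx1$.

## 5 Conclusions

The sequential cost of computing with a smooth SDE is set by the Brownian deviations of probability $\varepsilon$. It equals $(1+o(1))eL\sqrt{2\log(1/\varepsilon)}$ rounds and is compatible with the usual $O(\varepsilon^{-2})$ evaluations of MLMC. A strongly convex training problem pays it only once.

These results are asymptotic and have not been tested numerically. The method uses full Jacobians and Hessians, and Assumption 1 excludes non-smooth payoffs such as the call option in [13]. The hard instances have degenerate noise, so the optimal number of rounds for uniformly elliptic equations is not settled here.

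## Appendix A: A Review on Moment Estimates for SDEs

We collect classical estimates and keep track of their dependence on the moment order $p\ge2$. Write $\|\cdot\|_p$ for the $L^p$ norm and $[E]_p=\sup_t\|E_t\|_p$. In a factor $e^{Cp}$, the constant $C$ depends only on $K$ and may change from line to line.

For an adapted $h=(a,b)$ with $[h]_p<\infty$,
$$\|\mathcal I^n[h]_t\|_p\le\int_0^t\|a_u\|_p\,\mathrm du+\Big(p\int_0^t\|b_u\|_p^2\,\mathrm du\Big)^{1/2}. \tag{3}$$
The bound on the martingale part goes back to Zakai [20]. For $\Phi(t)=\mathbb E|\int_0^tb\,\mathrm dB|^p$, Itô's formula and Hölder's inequality give $\Phi'\le\frac{p(p-1)}2\Phi^{1-2/p}\|b_t\|_p^2$ in any dimension. Hence $\Phi(t)^{2/p}\le(p-1)\int_0^t\|b_u\|_p^2\,\mathrm du$.

**Lemma 4 (Stability).** Let $n\le\infty$ and $[E]_p<\infty$. Suppose that $[E-\mathcal I^n[h]]_p\le\eta$ and $\|h_t\|_p\le2K\|E_t\|_p+\eta$ for all $t$. Then $[E]_p\le e^{Cp}\eta$.

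*Proof.* By (3),
$$\|E_t\|_p^2\le2\eta^2+8p\int_0^t\big(8K^2\|E_u\|_p^2+2\eta^2\big)\mathrm du.$$
Apply Gronwall's inequality. ∎

Under Assumption 1, $S(x)$ is three times differentiable in $x$ in every $L^p$, and its derivatives solve the formally differentiated equations [16, Chapter 2]. For a unit vector $v$, the derivative $V=\partial_vS$ therefore satisfies
$$V=\mathcal I^\infty[Df(x,S)(v,V)],\qquad \partial_vF(x)=\mathbb EG,\qquad G:=Dg(x,S_1)(v,V_1).$$
Lemma 4 gives $[S]_p+[V]_p\le e^{Cp}$. Applied to the next two derivatives, it shows that $|D^2F|$ and $|D^3F|$ are bounded in terms of $K$.

Inequality (3) on intervals of length $1/n$ gives
$$\big[S-\mathcal I^n[f(x,S)]\big]_p+\big[V-\mathcal I^n[Df(x,S)(v,V)]\big]_p\le e^{Cp}n^{-1/2}. \tag{4}$$
Another application of Lemma 4 then yields
$$[S^n(x)-S(x')]_p\le e^{Cp}\big(n^{-1/2}+|x-x'|\big). \tag{5}$$

## Appendix B: Theoretical Analysis

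### B.1 The Gradient Estimator

We choose $A$ large in terms of $K$, then $A'$ large in terms of $A,K,L$, and then $\varepsilon$ small. Put $\delta=\varepsilon r_0^2$. All computed paths have finite moments, since they arise from finitely many affine recursions with Gaussian increments.

By Taylor's theorem, a Newton step $Y\mapsto Y'$ on grid $n'$ satisfies
$$Y'-S^{n'}=\mathcal I^{n'}\big[D_sf(x,Y)(Y'-S^{n'})+\mathcal R\big],\qquad|\mathcal R|\le K|Y-S^{n'}|^2. \tag{6}$$
Combining (6) with Lemma 4 loses a factor $e^{Cp}$, which would spoil the leading constant in the warm-up. We avoid the loss by using the fact that the Picard error is concentrated near $t=1$, where it has little time to be amplified.

**Lemma 5 (Warm-up).** The output $Y$ of the warm-up satisfies
$$\mathbb P\Big(\sup_t|Y_t-S_t^{n(r_0)}(x^{\rm w})|>r_0\Big)\le\delta/2.$$

*Proof.* If $n\le k$, then $n\le r_0^{-2}$, so $n(r_0)=n$ and the error vanishes. Otherwise put
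$$n_0=n(r_0),\qquad\gamma=K+L\sqrt q,\qquad\kappa=\max\{1,K/L\}.$$
If $h=(a,b)$ satisfies $|a|\le Kz$ and $|b|\le Lz$ for a scalar process $z$, then (3) gives
$$\|\mathcal I^{n_0}[h]_t\|_p^2\le\gamma^2\int_0^t\|z_u\|_p^2\,\mathrm du\qquad(2\le p\le q). \tag{7}$$

*Picard steps.* Let $Y^0=0,Y^1,\dots$ be the Picard iterates. Apply (7) first with $z=\kappa$ and then with $z=|Y^j-Y^{j-1}|$. By induction,
$$\|Y^j_t-Y^{j-1}_t\|_q^2\le\kappa^2\frac{(\gamma^2t)^j}{j!}.$$
For $j\ge k\ge e^2\gamma^2$, the inequality $j!\ge(j/e)^j$ bounds the right side by $\kappa^2(t/e)^j$. Moreover $Y^j=S^{n_0}$ for $j\ge n_0$. Summing over $j>k$ gives
$$\|Y_t^k-S_t^{n_0}\|_q\le2\kappa\,(t/e)^{k/2}.$$

*Newton steps.* Define
$$\mathcal E_p(Y)=\sup_{0<t\le1}t^{-k/2}\|Y_t-S^{n_0}_t\|_p.$$
This is finite for every iterate, because the error vanishes for $t<1/n_0$. We have just shown that $\mathcal E_q(Y^k)\le2\kappa e^{-k/2}$.

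By (6), inequality (7) applies to a Newton step with $z=|Y'-S^{n_0}|+\kappa|Y-S^{n_0}|^2$. Using $u^{2k}\le u^k$ and $\int_0^tu^k\,\mathrm du\le t^k/(k+1)$, we obtain
$$\mathcal E_p(Y')^2\le\frac{2\gamma^2}{k+1}\Big(\mathcal E_p(Y')^2+\kappa^2\mathcal E_{2p}(Y)^4\Big).$$
The prefactor is at most $2/e^2<1/2$. Hence
$$\kappa\,\mathcal E_p(Y')\le\big(\kappa\,\mathcal E_{2p}(Y)\big)^2.$$
After $J$ steps, with $p=q/2^J\in[2,4)$, the output therefore satisfies
$$\mathbb E|Y_t-S_t^{n_0}|^p\le\big(2\kappa^2e^{-k/2}\big)^q.$$

*Tail bound.* We have
$$kq/2\ge(eLq)^2/2\ge\Lambda+eLA'\sqrt{2\Lambda}.$$
Apply Markov's inequality at the $n_0\le2r_0^{-2}$ nonzero grid points. The failure probability is at most
$$2r_0^{-6}(2\kappa^2)^q\,\varepsilon\,e^{-eLA'\sqrt{2\Lambda}}.$$
For large $A'$ and then small $\varepsilon$, this is at most $\varepsilon r_0^2/2$. ∎

Call a path on grid $n(r)$ an *$r$-guess at $\bar x$* if its distance from $S^{n(r)}(\bar x)$ is at most $r$ at all times, almost surely. Any path on that grid can be *repaired* into an $r$-guess by replacing $Y_t$ with $S_t^{n(r)}(\bar x)$ whenever the two differ by more than $r$. The repaired path is still adapted. Repairs occur only in the analysis.

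**Lemma 6 (Refinement).** Let $n^{-1/2}<r\le r_0$, let $Y$ be an $r$-guess at $\bar x$, and let $|x'-\bar x|\le r$. The Newton step $Y'$ at $x'$ on grid $n'=n(r^{3/2})$ satisfies
$$\mathbb P\Big(\sup_t|Y'_t-S_t^{n'}(x')|>r^{3/2}\Big)\le2\varepsilon^2.$$

*Proof.* Since $n'\ge n(r)\ge r^{-2}$, estimate (5) gives $[Y-S^{n'}(x')]_{2p}\le e^{Cp}r$. By (6) and Lemma 4,
$$[Y'-S^{n'}(x')]_p\le e^{C_1p}r^2$$
with $C_1=C_1(K)$. Take $p=\sqrt\Lambda\ge24$ and $A\ge\max\{4C_1,16\}$, so that $e^{C_1p}\le r^{-1/4}$. As $n'\le2r^{-3}$, Markov's inequality bounds the probability by
$$2r^{-3}r^{p/4}\le2r_0^{p/8}\le2\varepsilon^2. \qquad∎$$

**Lemma 7 (Readout).** Let $Y$ be a path on grid $n$ with $[Y-S(x)]_p\le e^{Cp}n^{-1/2}$ for all $p\ge2$. Then, for all $p\ge2$, its readout satisfies
$$\|\langle G_\ell,v\rangle-G\|_p\le e^{Cp}/n.$$

*Proof.* By (4) on grid $n^2$, the process $Z-S$ differs from $\mathcal I^{n^2}[h]$ by at most $e^{Cp}/n$ in $[\cdot]_p$, where
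$$h=f(x,Y)+D_sf(x,Y)(Z-Y)-f(x,S).$$
Since $|h|\le K|Z-S|+K|Y-S|^2$, Lemma 4 gives $[Z-S]_p\le e^{Cp}/n$.

Projection onto the unit ball is 1-Lipschitz and moves a vector $a$ by at most $|a|^2$. Thus
$$|H-(S-Y)|\le|Z-S|+|S-Y|^2.$$
For $\varphi\in\{f,g\}$, Taylor's theorem now gives
$$|\hat D\varphi|\le2K,\qquad[\hat D\varphi-D\varphi(x,S)]_p\le e^{Cp}/n. \tag{8}$$

Again by (4), $\hat V-V$ differs by at most $e^{Cp}/n$ from
$$\mathcal I^{n^2}\big[\hat Df\,(0,\hat V-V)+(\hat Df-Df(x,S))(v,V)\big].$$
Hölder's inequality, (8) and Lemma 4 yield $[\hat V-V]_p\le e^{Cp}/n$. Finally,
$$\langle G_\ell,v\rangle-G=\hat Dg_1(0,\hat V_1-V_1)+(\hat Dg_1-Dg(x,S_1))(v,V_1),$$
and the same estimates bound both terms. ∎

**Proposition 8 (Estimator with Delays).** Let the parameters satisfy (1) and be independent of the Brownian motions in (2). Conditionally on the parameters, every coordinate of $\hat G$ has mean squared error $O(\varepsilon^2)$ as an estimate of $\nabla F(x)$.

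The warm-up takes $R(\varepsilon)+O(\Lambda^{1/4})$ rounds, the refinement $O(\log\Lambda)$ rounds, and the readout one round. The evaluations, work and time are as in Theorem 1.

*Proof.* Fix a coordinate and drop $v$ from the notation.

*An ideal run.* Let $G_\ell^\circ$ be the result of Algorithm 1 when the path is repaired after the warm-up and after every refinement step. There are $O(\log\Lambda)$ refinement steps. The actual and ideal runs agree unless some repair changes the path. Lemmas 5 and 6 therefore give
$$\mathbb P(G_\ell\ne G_\ell^\circ)\le\delta/2+O(\varepsilon^2\log\Lambda)\le\delta.$$

The last path of the ideal run is within $n^{-1/2}$ of $S^n(\bar x)$. Here $\bar x=x^{\rm r}$ if a refinement step was made. If none was made, then $\bar x=x^{\rm w}$ and $r_0\le n^{-1/2}$. Since $n\le2/\varepsilon$, condition (1) gives $|\bar x-x|\le3n^{-1/2}$ in both cases.

By (5), Lemma 7 applies with a constant that depends only on $K$. Write $\Delta_\ell=G_\ell-G_{\ell-1}$, and define $\Delta_\ell^\circ$ likewise. For some $C_2=C_2(K)$ we obtain
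$$\|\Delta_\ell^\circ\|_p\le e^{C_2p}2^{-\ell},\qquad\sum_\ell\mathbb E\Delta_\ell^\circ=\partial_vF(x)+O(\varepsilon),\qquad\mathbb P(\Delta_\ell\ne\Delta_\ell^\circ)\le2\delta .$$

*Bias.* Take $p=\sqrt\Lambda\ge2$ and $A\ge2(C_2+1)$. Then
$$\mathbb E|\Delta_\ell^\circ-\operatorname{clip}_\ell\Delta_\ell^\circ|\le\frac{\mathbb E|\Delta^\circ_\ell|^p}{(2^{-\ell}/r_0)^{p-1}}\le2^{-\ell}e^{C_2\Lambda}r_0^{p/2}\le2^{-\ell}\varepsilon .$$
Replacing $\operatorname{clip}_\ell\Delta_\ell^\circ$ by $\operatorname{clip}_\ell\Delta_\ell$ changes the mean by at most $4\delta2^{-\ell}/r_0\le4\cdot2^{-\ell}\varepsilon$. The total bias is thus $O(\varepsilon)$.

*Variance.* We have
$$\mathbb E(\operatorname{clip}_\ell\Delta_\ell)^2\le\mathbb E(\Delta_\ell^\circ)^2+2\delta\,4^{-\ell}/r_0^2=O(4^{-\ell}).$$
The variance of $\hat G$ is therefore $O(\varepsilon^2\sum_\ell1/w_\ell)=O(\varepsilon^2)$.

*Cost.* The refinement grids have total size $O(n)$, and their logarithms sum to $O(\log n)$. A sample at level $\ell$ hence uses $O(2^\ell)$ evaluations if $\ell\le\ell_0$, and $O(k2^\ell)$ otherwise. Up to a constant factor, the total is at most
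$$\varepsilon^{-2}\sum_{\ell\le\ell_0}2^{-\ell}(\ell+1)^2+\varepsilon^{-2}\sum_{\ell>\ell_0}2^{\ell_0-\ell}(\ell-\ell_0+1)^2+\frac k\varepsilon=O(\varepsilon^{-2}).$$
The work per sample is $O(4^\ell)$, since $k<2^\ell$ when $\ell>\ell_0$. The total work is $O(\sum_\ell N_\ell4^\ell)=O(\varepsilon^{-2}\Lambda^2)$.

The warm-up has at most $k+J=R(\varepsilon)+O(\Lambda^{1/4})$ rounds, each taking time $O(\log(1/r_0))=O(\sqrt\Lambda)$. Generating the Brownian increments on all grids, refining, reading out and averaging each take time $O(\Lambda)$. ∎

**Proof of Theorem 1.** Apply Proposition 8 with $x^{\rm w}=x^{\rm r}=x$ and accuracy $c\varepsilon$ for a small constant $c$. Note that $R(c\varepsilon)=R(\varepsilon)+o(1)$. ∎

### B.2 Training

**Proof of Theorem 2(a).** Divide the steps into blocks of length $\lfloor\varepsilon^{-1/2}\rfloor$, and give each step its own Brownian motions. At the first iterate $\bar x$ of a block, run the warm-up and refinement for all steps of the block simultaneously. This takes $O(\sqrt\Lambda)$ rounds.

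Every iterate of the block lies within $\sqrt\varepsilon$ of $\bar x$ and depends only on the Brownian motions of earlier steps. Proposition 8 therefore applies, and each step needs only its readout round. This proves the bounds on rounds and evaluations.

With the convention $0/0=0$, we have $\langle a,b/|b|\rangle\ge|a|-2|a-b|$ for all vectors $a,b$. Since $D^2F$ is bounded,
$$F(x_{t+1})\le F(x_t)-\varepsilon|\nabla F(x_t)|+2\varepsilon|\hat G_t-\nabla F(x_t)|+O(\varepsilon^2).$$
Take expectations, use $\mathbb E|\hat G_t-\nabla F(x_t)|=O(\sqrt m\,\varepsilon)$, and sum over $t$. ∎

**Proof of Theorem 2(b).** We use Newton's method in the parameter, with the classical device of doubling the precision at each step [5].

*One step.* Suppose that $|x-x^*|\le\eta$. Suppose also that we know the gradients at $x$ and at $x+\eta v$, for all coordinate vectors $v$, up to error $\eta^2$. Finite differences give a matrix $\hat H$ with $|\hat H-\nabla^2F(x)|=O(\eta)$. For small $\eta$ we have $|\hat H^{-1}|\le2/\nu$, and $x^+=x-\hat H^{-1}\hat G$ satisfies
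$$|x^+-x^*|\le\frac2\nu\,|\hat H(x-x^*)-\hat G|\le C_3\eta^2 .$$
Enlarge $C_3\ge1$ so that this holds whenever $C_3\eta\le1/2$. If $\hat H$ is singular, which can only happen after a failed estimate, the algorithm keeps $x$.

*The schedule.* Put $\eta_j=C_3^{-1}(C_3\varepsilon)^{2^{-j}}$, so that $\eta_0=\varepsilon$ and $C_3\eta_j^2=\eta_{j-1}$. Let $I=O(\log\Lambda)$ be the largest index with $C_3\eta_I\le1/2$. Then $C_3\eta_I>1/4$. Hence a constant number of projected gradient steps on the unit ball, at constant accuracy, reaches $|x-x^*|\le\eta_I$ with probability at least $0.95$.

Now perform the steps $j=I,\dots,1$ with $\eta=\eta_j$. Step $j$ uses $m+1$ fresh copies of (2) with accuracy $\varepsilon_j=c\,\eta_{j-1}/j$. For a small constant $c$, Chebyshev's inequality bounds its failure probability by $1/(40j^2)$, given that the earlier steps succeeded. These probabilities sum to less than $0.05$.

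We have $\log(1/\varepsilon_j)\le2^{1-j}\Lambda+\log j+O(1)$. Consequently
$$\sum_j\varepsilon_j^{-2}=O(\varepsilon^{-2}),\qquad\sum_j\log(1/\varepsilon_j)=O(\Lambda),\qquad\max_j\log(1/\varepsilon_j)\le\Lambda+O(1).$$
The first two bounds give the claims on evaluations and time.

*Rounds.* Let $\bar r$ be the smallest of the radii $r_0$ belonging to the $\varepsilon_j$, so that $\log(1/\bar r)=O(\sqrt\Lambda)$. Let $j^*$ be the largest index in $\{1,\dots,I\}$ with $3\eta_{j^*}\le\bar r$. It exists for small $\varepsilon$.

For $j>j^*$ we have $2^{-j}\Lambda=O(\sqrt\Lambda)$. We run these steps without delays, at a total cost of
$$\sum_{j>j^*}O\Big(\sqrt{2^{1-j}\Lambda+\log j+1}\Big)=O(\Lambda^{1/4})$$
rounds. At the resulting point $\bar x$, run the warm-ups of all remaining estimators simultaneously. This takes $R(\varepsilon)+O(\Lambda^{1/4})$ rounds.

As long as no step fails, every later gradient is requested within $2\eta_{j^*}$ of $x^*$, and hence within $\bar r$ of $\bar x$. By Proposition 8 with $x^{\rm w}=\bar x$, each remaining step needs only $O(\log\Lambda)$ rounds. Together they add $O(\log^2\Lambda)$ rounds. ∎

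### B.3 The Lower Bound

Symbols defined in this subsection are local to it, and implicit constants depend only on $L$. Put $\lambda=\sqrt{2\Lambda}-4$.

We first construct a wave that survives a cutoff and advances almost $e$ coordinates per unit of time. Define
$$\phi=\frac8{\log\lambda},\qquad\varrho=e^{\phi\cot\phi},\qquad\alpha=\varrho\cos\phi,\qquad\omega=\varrho\sin\phi,\qquad\tau_*=\frac\phi\omega,$$
$$\tilde w(\tau)=\frac{3\varrho}{\sin\phi}\,e^{\alpha\tau}\sin(\omega\tau),\qquad w=\tilde w\,\mathbf 1_{[0,\pi/\omega]},\qquad M=\frac{3\varrho}{\sin\phi}\,e^{\pi\cot\phi}.$$
Then $0\le w\le M$. Since $\cot\phi\le1/\phi$ and $\pi/8<2/5$,
$$M=O(\lambda^{2/5}),\qquad\pi/\omega=O(\log\lambda),\qquad e\,(1-O(\phi^2))\le1/\tau_*\le e. \tag{9}$$

**Lemma 9 (Travelling Wave).** We have $\int_{\mathbb R}w\ge3$, and for every $\tau$,
$$\Big(\int_{-\infty}^\tau w-3\Big)_+\ge w(\tau-\tau_*).$$

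*Proof.* The number $z=\alpha+i\omega=\varrho e^{i\phi}$ satisfies $e^{z\tau_*}=z$. Therefore
$$\int_0^\tau\tilde w=\frac{3\varrho}{\sin\phi}\operatorname{Im}\frac{e^{z\tau}-1}z=\tilde w(\tau-\tau_*)+3.$$
Taking $\tau=\pi/\omega$ proves the first claim. In the second claim, the right side vanishes unless $\tau_*\le\tau\le\tau_*+\pi/\omega$. In that range $\tau\le2\pi/\omega$, so $w\ge\tilde w$ on $[0,\tau]$, and the identity gives the result. ∎

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let
$$\psi(y)=\int_{-\infty}^y\chi(u)\,\chi(M+4-u)\,\mathrm du.$$
This function is 1-Lipschitz and vanishes on $(-\infty,1]$. Its second and third derivatives are bounded by absolute constants, and
$$\min\{M,(y-2)_+\}\le\psi(y)\le M+2.$$

Set
$$a=\log(8eL\lambda),\qquad\beta=L\lambda-\tfrac12L^2a(M+2),\qquad\tau_1=M+2+4L,\qquad k=\Big\lfloor\frac{\beta-\tau_1-\pi/\omega}{\tau_*}\Big\rfloor.$$
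By (9),
$$\big(1-O(1/\log^2\Lambda)\big)R(\varepsilon)\le k\le eL\lambda. \tag{10}$$
Consider the following chain in $\mathbb R^k$, driven by one Brownian motion and started at zero:
$$\mathrm dy_1=L\,\mathrm dB,\qquad\mathrm dy_{j+1}=L\,\psi(y_j)\,\mathrm dB\quad(1\le j<k).$$

**Lemma 10 (The Signal Crosses the Chain).** With probability greater than $2\varepsilon$, we have $y_k(1)\ge2$ and $\sup_{t\le1}|y(t)|<\lambda^2$.

*Proof.* Let $\tilde{\mathbb P}$ be the Girsanov measure under which $W_t=B_t-\lambda t$ is a Brownian motion. Let $\mathcal A$ be the event that the following hold for all $t\le1$:

1. $|W_t|\le4$.
2. The $\tilde{\mathbb P}$-martingale part of $y(t)$ has norm at most $4L\sqrt k(M+2)$.
3. For every $j<k$, we have $\int_0^t\psi(y_j)\,\mathrm dW\ge-\frac{La}2\int_0^t\psi(y_j)^2\,\mathrm du-\frac1L$.

By Doob's maximal inequality, conditions 1 and 2 each fail with $\tilde{\mathbb P}$-probability at most $1/16$. For condition 3, apply the maximal inequality to the stochastic exponential of $-La\int\psi(y_j)\,\mathrm dW$. The failure probability is at most $e^{-a}$ for each $j$, and $ke^{-a}\le1/8$. Hence $\tilde{\mathbb P}(\mathcal A)\ge3/4$, and
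$$\mathbb P(\mathcal A)=\tilde{\mathbb E}\big[e^{-\lambda W_1-\lambda^2/2}\mathbf 1_{\mathcal A}\big]\ge\tfrac34e^{-\lambda^2/2-4\lambda}=\tfrac34e^8\varepsilon>2\varepsilon.$$

We now work on $\mathcal A$. First,
$$|y(t)|\le L\sqrt k(M+2)(\lambda+4)=O(\lambda^{19/10})<\lambda^2.$$
Next, put $b_j(\tau)=\psi(y_j(\tau/\beta))$ for $0\le\tau\le\beta$. Conditions 1 and 3, together with $\psi^2\le(M+2)\psi$, give
$$y_1(\tau/\beta)\ge\tau-4L,\qquad y_{j+1}(\tau/\beta)\ge\int_0^\tau b_j-1. \tag{11}$$

Let $\tau_j=\tau_1+(j-1)\tau_*$. We claim that $b_j(\tau)\ge w(\tau-\tau_j)$ on $[0,\beta]$. For $j=1$ this holds because $b_1\ge0$ everywhere and $b_1(\tau)\ge M$ for $\tau\ge\tau_1$. If it holds for $j$, then (11) and Lemma 9 give
$$b_{j+1}(\tau)\ge\min\Big\{M,\Big(\int_{-\infty}^{\tau-\tau_j}w-3\Big)_+\Big\}\ge w(\tau-\tau_{j+1}).$$
Finally, $\tau_{k-1}+\pi/\omega\le\beta$ by the choice of $k$. Thus (11) yields $y_k(1)\ge\int_{\mathbb R}w-1\ge2$. ∎

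**Proof of Theorem 3.**

*The instances.* Let $\rho=\lambda^2$ and $\zeta(t)=\int_0^t(1-\chi)$. Define
$$\Pi(s)=\rho\,\zeta(|s|/\rho)\,\frac s{|s|},\qquad\Pi(0)=0.$$
This map is smooth and 1-Lipschitz. It is the identity on $\{|s|\le\rho\}$, and $|\Pi|\le2\rho$. Its first three derivatives are bounded by absolute constants, as one sees by restricting it to the span of $s$ and three directions.

For orthonormal vectors $u_1,\dots,u_k\in\mathbb R^d$ and a sign $\iota\in\{\pm1\}$, put $z_j(s)=\langle u_j,\Pi(s)\rangle$ and
$$\mu=0,\qquad\sigma(s)=Lu_1+L\sum_{j<k}\psi(z_j(s))\,u_{j+1},$$
$$g(x,s)=\chi(4-|x|)\Big(\frac{x^2}2-\iota\,x\,\chi(z_k(s))\Big).$$
By orthonormality, $\sigma$ is $L$-Lipschitz. For $i\le3$, the $i$-th derivative of $y\mapsto(\psi(y_j))_j$ has operator norm at most $\sup|\psi^{(i)}|$. The chain rule therefore gives Assumption 1 with $K=K_0(1+L)$.

By pathwise uniqueness, $S_t=\sum_jy_j(t)u_j$ until $|y|$ reaches $\rho$. Lemma 10 then gives
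$$\vartheta:=\mathbb E\,\chi(z_k(S_1))\in(2\varepsilon,1].$$
On $[-2,2]$ we have $F(x)=x^2/2-\iota\vartheta x$. Thus $F''=1$ there, $F'(0)=-\iota\vartheta$ and $x^*=\iota\vartheta$. For either target, no output is within $2\varepsilon$ of the correct value for both signs.

*Hiding the sign.* Draw the frame $(u_j)$ uniformly at random, and fix the random seed of the algorithm. By (10), it suffices to treat algorithms that always stop after at most $k$ rounds and $Q$ evaluations.

Consider a fictitious run in which round $j$ is answered according to
$$\sigma^{(j)}=Lu_1+L\sum_{i<j}\psi(z_i)\,u_{i+1},\qquad g^{(0)}=\chi(4-|x|)\frac{x^2}2 .$$
This run does not depend on $\iota$, and its queries in round $j$ depend only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_i$ with $i\ge j$ is uniform on the unit sphere of their orthogonal complement.

A uniform unit vector $u\in\mathbb R^N$ satisfies $\mathbb P(\langle u,b\rangle\ge1)\le\exp(-N/(2|b|^2))$ for every $b\ne0$ [3, Lemma 2.2]. Hence the probability that some query $s$ of some round $j$ has $z_i(s)\ge1$ for some $i\ge j$ is at most
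$$Qk\exp\Big(-\frac{d-k}{8\rho^2}\Big)\le0.01.$$
The last inequality uses $\rho\le2\Lambda$ and the assumption on $d$.

Outside this event, $(\sigma,g)$ coincides with $(\sigma^{(j)},g^{(0)})$ in a neighbourhood of every query of round $j$, so all derivatives agree as well. By induction on $j$, the true run equals the fictitious run for both signs. Its output is then correct for at most one of them.

Averaged over the seed, the frame and a uniform sign, the success probability is at most $0.51$. Some fixed frame and sign therefore have success probability at most $0.51$. ∎
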